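# Sampling with XOR Constraints on a Formula's Own Variables: Polynomial Time Needs Length Θ(n/log n) Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity (XOR) constraints turn a SAT solver into a near-uniform sampler. The standard guarantee uses XORs on about half of the $n$ variables, whereas solvers prefer short ones. We determine how short the XORs can be in the worst case. Our samplers may read the formula, choose their XORs adaptively and block individual assignments, but they call the solver only on the input formula with these additions. We prove that, unless NP ⊆ P/poly, no such polynomial-time sampler is near-uniform if its XORs have length $o(n/\log n)$ and use only the formula's variables. This holds for CNF formulas of constant width, and also for approximate counting. Under the same assumption, XORs of constant length require $\Omega(n)$ auxiliary variables. The length bound is tight: for every $\eta>0$, length $\eta n/\log n$ suffices.

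## 1 Introduction

Gomes, Sabharwal and Selman [1] showed how to sample the solutions of a Boolean formula $F$ with an unmodified SAT solver. Their algorithm `XORSample` adds random XOR constraints, asks for a solution, and blocks it to check that it is the only one. The method builds on the isolation lemma of Valiant and Vazirani [2]. It has a parameter $q$, the probability with which a variable enters an XOR, and its guarantees are proved for $q=1/2$.

Long XORs are expensive for solvers, so much subsequent work has tried to shorten them. Short XORs often perform well in experiments [3], and there are guarantees for sparse random systems that improve as the number of solutions grows [4, 5, 6]. Another approach examines the formula first and places the XORs on a well-chosen set of variables [7]. One could go further and let each answer of the solver guide the next choice. Could some combination of these ideas give a polynomial-time sampler that uses only short XORs and is correct on every formula?

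We show that it cannot, unless NP ⊆ P/poly. Suppose that every solver call consists of $F$, XORs of length at most $\ell$ that may share $a$ auxiliary variables, and clauses blocking single assignments. Theorem 1 rules out polynomial-time near-uniform sampling and approximate counting whenever
$$\ell\,(a+\log n)=o(n),$$
already for 21-CNF formulas. For algorithms with advice the assumption is necessary, since NP ⊆ P/poly would make the solver dispensable [8]. Theorem 2 shows that for $a=0$ the threshold $n/\log n$ is exact up to a constant factor.

The closest earlier lower bounds are of two kinds. Calabro et al. [9] limit isolation by narrow constraints, and Bogdanov and Guo [10] limit sparse hashing. In both, the constraints are chosen without seeing the solution set. Dell et al. [11] do let the procedure read its input, and show that isolating a solution with probability noticeably above $2/3$ implies NP ⊆ P/poly. Ben Daniel lowered this probability to $10/\log n$ [12], and to $n^{-\delta}$ for any fixed $\delta<1$ when the output is a linear system [13]. These last results concern one pruning step without a solver. They do not obstruct sampling, for which any inverse-polynomial success probability is enough.

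The difficulty in our setting is that a CNF formula exposes all of its variables. Suppose we hide a large set of solutions behind a hard problem and surround it with easy decoy solutions. If one variable records which kind of solution we have, a single unit constraint finds the hidden set. If the distinction is masked by free random variables, the sampler can fix the masks.

Our construction therefore derives all masks from a seed of $O(\log n)$ bits. Every seed has decoys, and one secret seed carries almost all solutions. Three ingredients make this work.

- The computation that separates the two kinds of solution is encoded so that parities cannot follow it. This adapts private circuits [14], parity-resilient circuits [15] and Tseitin's formulas [16].
- The many solutions at the secret seed come from $O(\log n)$ free bits in seed-dependent positions, which short XORs rarely touch. They are enabled through the secret sharing of Bogdanov et al. [17].
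- The masks come from a generator that keeps these properties although its own variables are exposed, a requirement similar to that of [18].

As a result, a query that excludes all decoys can reach the hidden solutions for only a tiny fraction of the possible secret seeds.

## 2 Preliminaries

A formula $F$ has $n$ variables and description length $|F|$. Logarithms are binary, and bits are added in $\mathbb F_2$. The *length* of an XOR constraint is its number of variables.

An *$(\ell,a)$-query* consists of a system of XORs and a list of blocking clauses. The XORs have length at most $\ell$ and use the variables of $F$ and at most $a$ auxiliary variables. A blocking clause excludes one complete assignment, either to the variables of $F$ or to these together with the auxiliary variables. The answer says whether the conjunction with $F$ is satisfiable. The *space* of the query is the affine subspace $Q\subseteq\mathbb F_2^n$, possibly empty, of assignments that extend to a solution of the XORs.

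An *$(\ell,a)$-algorithm* is a randomized algorithm, possibly with polynomial advice, that reads $F$ and makes adaptive $(\ell(n),a(n))$-queries. It respects these limits and its time bound whatever answers it receives. Yes/no answers lose no generality, because $n$ further queries with unit XORs find the lexicographically first solution. The model thus covers samplers that, like `XORSample`, are meant to work with every correct solver.

We use two elementary facts. The indicator of a system of affine equations $L_1=\dots=L_k=0$ equals
$$2^{-k}\sum_{J\subseteq[k]}(-1)^{\sum_{i\in J}L_i}.\tag{1}$$
For uniform bits $\rho,\rho'$ and any affine function $L$ of them,
$$\mathbb E\,(-1)^{\rho\rho'+L}=\pm\tfrac12.\tag{2}$$

We also need three lemmas, proved in the Appendix. A circuit has *size* $m$ if it has at most $m$ inputs and gates. The first lemma is a standard consequence of the minimax theorem and [2].

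**Lemma 1.** *Assume NP ⊄ P/poly. For every constant $C$ there are infinitely many $m$ with the following property. There are distributions $\mu$ on uniquely satisfiable circuits of size $m$ and $\nu$ on unsatisfiable circuits of size $m$ that no circuit of size $m^C$ distinguishes with advantage above $1/m$.*

The second is a form of the secret sharing in [17]. Its proof follows Špalek's dual polynomial for OR [19].

**Lemma 2.** *For $t\ge1$ and $h=12t^2$ there are permutation-invariant distributions $\pi_0,\pi_1$ on $\{0,1\}^h$ that agree on every set of $t$ coordinates and give the all-ones string probability $1/4$ and $3/4$, respectively.*

The third applies the moment method for decoupled U-statistics [20].

**Lemma 3.** *Let $\Sigma,\Omega$ be finite sets and $p\ge2$. Let $\mathcal G$ be a family of at most $2^p$ functions $G(z,y)$ from $\Sigma^r\times\Omega^r$ to $[-1,1]$. Suppose that averaging $G$ over any one $y_j$, with all other arguments fixed, gives absolute value at most $\delta_G$. Choose independent uniformly random tables $\tau_1,\dots,\tau_r:\Sigma\to\Omega$, and put $\tau(z)=(\tau_1(z^{(1)}),\dots,\tau_r(z^{(r)}))$. With probability at least $1-2^{-p}$, every $G\in\mathcal G$ satisfies*
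$$\bigl|\mathbb E_z\,G(z,\tau(z))\bigr|\le 2^r\delta_G+4\,(16p/|\Sigma|)^{r/2}.$$

## 3 Sampling using short XOR constraints

Fix an integer $c\ge1$, the exponent of the sampler's running time. Choose an integer $r\ge1$ and set $\eta$ so that
$$r/3\ge 30c\log(10r)+11c,\qquad \eta=1/(10^5cr^2).\tag{3}$$
For large $m$, let $N$ be the power of two in $[m^2,2m^2)$, and put
$$s=3r\log N,\quad D=12s,\quad K=30c\log N,\quad t=\log^2N,\quad d=t+1,\quad h=12t^2.$$
Let $\lambda$ be the power of two in $(N/(2D),\,N/D]$. Asymptotic notation refers to $m\to\infty$ with $c$ and $r$ fixed.

### 3.1 Formulas that hide most of their solutions

The formula $F$ is built from $2s$ circuits $\varphi_{i,0},\varphi_{i,1}$ ($i\in[s]$) of size $m$ and from $r$ tables $\tau_j:[N]^3\to\{0,1\}^{4N}$. Each constraint below is written directly in CNF, without further variables.

**Seed and wires.** The formula has $s$ variables $z_1,\dots,z_s$, called the *seed*. A *wire* $v$ is a triple of variables $(\alpha_v,\rho_v,\rho'_v)$, and its *value* is $\alpha_v+\rho_v\rho_v'$. We call $\alpha_v$ its *lead variable*. Constraints on wires always refer to their values.

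**The hidden computation.** Consider a NAND circuit whose inputs are a *mode* bit $f$, strings $w_1,\dots,w_s\in\{0,1\}^m$, *coins* $g$, and a copy $\hat z$ of the seed. Its first output is 1 exactly in these two cases:

- $f=0$ and every $w_i$ is zero;
- $f=1$ and every $w_i$ is a solution of $\varphi_{i,\hat z_i}$, padded with zeros.

Its other outputs form a $D\times h$ matrix $\hat b$ that depends only on $f$ and $g$. For uniform $g$, this matrix is within total variation distance $2^{-t}$ of having independent rows with law $\pi_f$. Since $\pi_f$ is permutation invariant, polylogarithmically many gates suffice to produce $\hat b$.

The inputs and gates of this circuit are the *logical variables*. They are not variables of $F$. Introduce $Dh$ *switch wires* $b_{ik}$. We want to enforce $xx'+v+1=0$ for each gate $v=\mathrm{NAND}(x,x')$. We also want the first output to be 1, $\hat z=z$, and $\hat b=b$. All these equations have the form
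$$xx'+v+e=0,\tag{4}$$
where the product may be absent and $e$ is a constant, a seed bit or a switch wire.

**The core.** Represent each logical variable $x$ as the sum of $d$ wires $x[1],\dots,x[d]$, its *shares*. For each equation (4), take a separate $d\times d$ grid graph with one wire per edge. At vertex $(i,j)$ impose
$$\sum(\text{incident edge wires})=x[i]\,x'[j]+\mathbf 1_{i=j}\,v[i]+\mathbf 1_{i=j=1}\,e.\tag{5}$$
The right sides sum to $xx'+v+e$, so (5) is solvable exactly when (4) holds. Fix a spanning tree of the grid. When (4) holds, any values on the non-tree edges extend uniquely to a solution of (5).

The share, edge and switch wires form the *core*. It has $m\log^{O(1)}m\le N$ variables.

**The payload.** There are $D$ *groups*, each with $\lambda$ payload wires $u_{ij}$ and $\log\lambda$ address variables. Each address has a *decoder*: a binary tree of AND gates, with one variable per node, whose leaves indicate the value of the address. We require that $u_{ij}=1$ imply that group $i$ has address $j$. For each $k$, we also require that $u_{ij}=1$ imply $b_{ik}=1$.

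Group $i$ is *open* if all $b_{ik}$ are 1. Thus the addressed wire of an open group is free, and every other payload wire has value 0.

**The generator.** Let $\omega$ list the following variables:

- all $\rho_v$ and $\rho'_v$, and all address variables;
- the lead variables of the non-tree edges;
- the lead variables of the first $d-1$ shares of each logical variable;
- the lead variable of the last share of each coin.

Pad $\omega$ with otherwise unused variables to length $4N$. Split the seed into parts $z^{(1)},\dots,z^{(r)}\in[N]^3$, and give each of the $3r$ symbols a decoder. Add vectors of variables $y_1,\dots,y_r\in\{0,1\}^{4N}$ and require
$$y_j=\tau_j(z^{(j)}),\qquad \omega=y_1+\dots+y_r.$$
Each table bit takes one clause of width 4 on three decoder leaves and one bit of $y_j$. The sum uses variables for its partial sums.

This completes $F$. A constraint (5) involves at most seven wires, so $F$ is a 21-CNF formula. It has $O(N^4)$ clauses, and for large $m$,
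$$N\le n\le30rN,\qquad |F|\le N^5.$$

**The solutions.** In all our uses, each circuit has at most one solution. Mode 0 is available at every seed. Mode 1 is available at $z$ exactly when all $\varphi_{i,z_i}$ are satisfiable. An available mode $f$, a seed $z$ and a vector $\omega$ determine the core uniquely.

For any $y=(y_1,\dots,y_r)$ and $\beta\in\mathbb F_2^D$, let $\sigma_f(z,y,\beta)$ be the resulting assignment with $\omega=\sum_jy_j$, in which the addressed wire of group $i$ has value $\beta_i$ and the other payload wires have value 0. *This assignment does not depend on the tables.* Call $\beta$ *legal* if it is supported on open groups. The solutions of $F$ are exactly the assignments $\sigma_f(z,\tau(z),\beta)$ with $f$ available and $\beta$ legal.

Write $R$ for the set of mode-0 solutions, the *decoys*. Write $T_z$ for the set of mode-1 solutions with seed $z$.

### 3.2 What XOR constraints can detect

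With truly random masks, XORs of any length fail to detect the mode from the core.

**Lemma 4.** *Fix a seed at which both modes are available. For uniform $\omega$, let $C_f$ be the assignment to the core in mode $f$. For every affine subspace $Q'$ and every $I\subseteq[D]$,*
$$\Bigl|\,3^{-|I|}\Pr[C_1\in Q',\ I\text{ open in }C_1]-\Pr[C_0\in Q',\ I\text{ open in }C_0]\,\Bigr|\le4\cdot2^{-t}.$$

*Proof sketch.* By (1) it suffices to treat one parity. If it contains more than $t$ lead variables, its bias is small by (2). Otherwise it misses some share of every logical variable and depends on at most $t$ switch wires, so Lemma 2 applies. The Appendix has the full proof. ∎

The next lemma is the main step. It concerns the actual formula, whose masks come from the seed, and it holds for all queries simultaneously.

**Lemma 5.** *Fix $2s$ uniquely satisfiable circuits, and suppose $\ell(a+\log n)\le\eta n$. With probability $1-o(1)$ over uniformly random tables, the following holds. If the space $Q$ of an $(\ell,a)$-query contains at most $N^{5c}$ decoys, then*
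$$\Pr_z[\,T_z\cap Q\ne\emptyset\,]\le N^{-10c}.$$

*Proof.* We may assume that $Q$ is nonempty. Write it as a linear system in the variables of $F$. Its *payload rank* is the rank of the columns belonging to lead variables of payload wires. This number depends only on $Q$. Call $Q$ *heavy* if the payload rank is at least $K$, and *light* otherwise.

We will apply Lemma 3 with $\Sigma=[N]^3$ and $\Omega=\{0,1\}^{4N}$. To bound an average over $y_j$, fix $z$ and the other $y_i$. Then $\omega$ is uniform, and $y_j$ and all partial sums are affine functions of $\omega$.

*Heavy spaces.* Let $G_Q(z,y)$ indicate that $\sigma_1(z,y,\beta)\in Q$ for some $\beta$, legal or not.

Choose at most $a$ of the query's XORs whose auxiliary parts form a basis for all the auxiliary parts. Use them to eliminate the auxiliary variables from the other XORs. The resulting equations define $Q$. Select $K$ of them whose parts on the payload lead variables are independent. Together these involve at most $(K+a)\ell$ variables. Also select $K$ payload wires, the *pivots*, whose lead variables give an invertible $K\times K$ submatrix.

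Fix $\beta$ and all of $\omega$ except the pairs $(\rho_v,\rho_v')$ of the pivots. Each sum of selected equations becomes $\sum_{v\in U}\rho_v\rho'_v$ plus an affine function. By invertibility, every set $U$ of pivots occurs exactly once. By (1) and (2), the selected equations all hold with probability at most
$$2^{-K}\sum_U2^{-|U|}=(3/4)^K.$$

Let $X$ count the groups whose addressed wire has its lead variable in a selected equation. Only these $X$ coordinates of $\beta$ matter, so allowing all $\beta$ costs a factor $2^X$. The addresses are independent and uniform. If the selected equations contain $k_i$ lead variables of group $i$, then
$$\mathbb E\,2^X=\prod_i(1+k_i/\lambda)\le\exp\bigl((K+a)\ell/\lambda\bigr).$$
Now $(K+a)\ell\le30c\eta n\le900c\eta rN$ and $\lambda>N/(72r\log N)$. By (3), the exponent is at most $0.648\log N$, so $\mathbb E\,2^X\le N$. We may therefore take
$$\delta_{G_Q}=N(3/4)^K\le N^{-11c}.$$

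*Light spaces.* Let $Y_{f,\beta}(z,y)$ indicate that $\beta$ is legal in mode $f$ and $\sigma_f(z,y,\beta)\in Q$. Put
$$G_{Q,\beta}=3^{-|\beta|}Y_{1,\beta}-Y_{0,\beta},$$
where $|\beta|$ is the Hamming weight. Condition on the part of $\omega$ outside the core. Every variable outside the core is now constant or an affine function of the core variables, by the same rule in both modes. Membership in $Q$ thus becomes membership of the core in one affine subspace $Q'$. Lemma 4, with $I$ the support of $\beta$, gives $\delta_{G_{Q,\beta}}=4\cdot2^{-t}=N^{-\omega(1)}$.

*Choosing the tables.* None of these functions depends on the tables. There are at most $2^{n(n+1)}$ affine subspaces, so we can take $p=2n^2=O(N^2)$. The last term in Lemma 3 is then $O(N^{-r/2})$. Fix tables for which its conclusion holds.

For heavy $Q$, we obtain
$$\Pr_z[T_z\cap Q\neq\emptyset]\le 2^rN^{-11c}+O(N^{-r/2})\le N^{-10c}.$$

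For light $Q$, suppose that a legal $\beta$ gives a point of $T_z\cap Q$. The columns of the addressed lead variables in its support span a space of dimension less than $K$. Their sum is therefore a sum of fewer than $K$ of them. Hence a legal $\beta$ of weight less than $K$ also gives a point of $Q$.

If $Q$ contains at most $N^{5c}$ decoys, then $\mathbb E_zY_{0,\beta}(z,\tau(z))\le N^{5c}2^{-s}=N^{5c-3r}$. The bound on $G_{Q,\beta}$ now gives $\mathbb E_zY_{1,\beta}(z,\tau(z))\le3^{|\beta|}N^{-r/3}$. Consequently,
$$\Pr_z[T_z\cap Q\ne\emptyset]\le N^{-r/3}\sum_{|\beta|\le K}3^{|\beta|}\le N^{-r/3}\Bigl(\frac{3\mathrm eD}{K}\Bigr)^K\le N^{-r/3}(10r)^K\le N^{-11c},$$
where the last step is (3). ∎

### 3.3 The lower bound

**Theorem 1.** *Assume NP ⊄ P/poly. For every integer $c\ge1$ there is $\eta>0$ with the following property. Let $A$ be an $(\ell,a)$-algorithm with running time $|F|^c$, where $\ell(n)(a(n)+\log n)\le\eta n$ for all large $n$. Let $\gamma>0$.*

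1. *There are infinitely many satisfiable 21-CNF formulas with a set $T$ of solutions such that $T$ contains at least a $1-\gamma$ fraction of all solutions, but $A$ outputs a member of $T$ with probability at most $\gamma$.*
2. *There are infinitely many satisfiable 21-CNF formulas on which the output of $A$, read as a number, is within a factor $n^c$ of the number of solutions with probability at most $1/2+\gamma$.*

*Proof.* Take $r$ and $\eta$ from (3). Take $m,\mu,\nu$ from Lemma 1, with $C$ large enough to cover the polynomial-size tests below. Choose the tables and a seed $z^*$ uniformly. Then choose the circuits independently, in one of three ways.

| Experiment | $\varphi_{i,z_i^*}$ | $\varphi_{i,1-z_i^*}$ | Solutions of $F$ |
|---|---|---|---|
| Full | $\mu$ | $\mu$ | $R\cup\bigcup_zT_z$ |
| Planted | $\mu$ | $\nu$ | $R\cup T_{z^*}$ |
| Empty | $\nu$ | $\nu$ | $R$ |

The set $R$ is never empty. For each fixed seed, random tables make $\omega$ uniform. Hence in every experiment
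$$\mathbb E|R|\le2^s\bigl((5/4)^D+2^{D-t}\bigr)\le2^{s+D/3}=2^{5s}.$$
In mode 1, the number of open groups is within distance $2^{-t}$ of a binomial variable with parameters $D$ and $3/4$. So with probability $1-o(1)$,
$$|R|\le2^{5.5s}\qquad\text{and, in the planted experiment,}\qquad|T_{z^*}|\ge2^{D/2}=2^{6s}.\tag{6}$$

Define the *mock run* of $A$ on $F$ by answering every query as if $R$ were the whole solution set. This takes time $N^{O(1)}$ and needs no solution of any circuit. Indeed, we can list the at most $2^{s+D}=N^{39r}$ decoys. For each, Gaussian elimination counts its extensions to the auxiliary variables, and we subtract those that are blocked.

Let $\mathcal B$ be the event that the mock run outputs a member of $T_{z^*}$, or receives the answer "no" to a query whose space meets $T_{z^*}$.

In the full experiment, $z^*$ is independent of the circuits, the tables and the mock run. There are at most $N^{5c}$ queries, each with at most $N^{5c}$ blocking clauses. A query answered "no" therefore has at most $N^{5c}$ decoys in its space. The output contains just one seed. By Lemma 5,
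$$\Pr_{\rm full}[\mathcal B]\le o(1)+N^{5c}N^{-10c}+2^{-s}=o(1).$$

We pass to the planted experiment by replacing the $s$ circuits $\varphi_{i,1-z_i^*}$ one at a time. The event $\mathcal B$ can be decided in time $N^{O(1)}$ given $z^*$ and the solutions of the circuits $\varphi_{i,z_i^*}$. It does not require a solution of the circuit being replaced. Hardwiring all other data, including the coins and advice of $A$, gives a test covered by Lemma 1. Thus
$$\Pr_{\rm planted}[\mathcal B]\le o(1)+s/m=o(1).$$

In the planted experiment, the true run equals the mock run unless $\mathcal B$ occurs. So the true run outputs a member of $T_{z^*}$ with probability $o(1)$. Together with (6), averaging over $F$ proves part 1.

For part 2, let $\mathcal E$ be the event that the mock run outputs a number above $2^{5.75s}$. Deciding $\mathcal E$ needs no solutions of the circuits. Replacing the remaining $s$ circuits therefore gives
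$$\Pr_{\rm planted}[\mathcal E]-\Pr_{\rm empty}[\mathcal E]=o(1).$$
In the empty experiment, the mock run is the true run. Also $2^{s/4}=N^{3r/4}>n^c$. Suppose $A$ were accurate with probability above $1/2+\gamma$ on all these formulas. By (6), the first probability would be at least $1/2+\gamma-o(1)$ and the second at most $1/2-\gamma+o(1)$, a contradiction. ∎

**Remark 1.** Part 1 excludes even the one-sided guarantee proved for `XORSample'` in [1], that every solution receives at least a constant fraction of its uniform probability.

**Remark 2.** The obstruction is not limited to small solution sets. Appending $a$ unconstrained variables to $F$ gives at least $2^a$ solutions, and these variables act in a query exactly like auxiliary ones. So for $\log n\le a\le n$, and under the same assumption, length $o(n/a)$ fails even on formulas with at least $2^a$ solutions.

## 4 A matching algorithm

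To see that $n/\log n$ is the right threshold, we use a theorem of Sinclair and Jerrum [21]. Suppose the number of solutions extending any given prefix can be estimated within a factor $\kappa$, with high probability. Then $\mathrm{poly}(n,\kappa,1/\varepsilon)$ estimates suffice to sample and to count within a factor $1+\varepsilon$. A prefix is imposed by unit XORs, so we need only an estimate within a polynomial factor.

Split the variables into $k$ nearly equal blocks. A *pattern* is a list of $k$ *bins*, each consisting of at most two blocks. It *fits* masses $H_1,\dots,H_k\ge0$ if each $H_i$ can be divided among the bins containing block $i$ so that all bins receive equal mass. Walker's alias method [22] gives the following.

**Lemma 6.** *There is a family $\mathcal P$ of at most $4^k$ patterns, computable in time $2^{O(k)}$, such that every vector of masses is fitted by one of them.*

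```
Params: number of blocks k, integer u ≥ 0
Input : a CNF formula F, possibly with unit XORs
begin
  choose a pattern uniformly from P
  for each bin do
    add u uniformly random XORs on the variables of the bin
  return whether the resulting formula is satisfiable
end
```
**Algorithm 1:** testing the number of solutions with XORs on pairs of blocks

Here the coefficients and the constant term of each XOR are independent uniform bits.

**Theorem 2.** *For every $\eta>0$ there is an $(\ell,0)$-algorithm without advice, with $\ell\le\eta n/\log n$ for large $n$, that samples and counts the solutions of any satisfiable CNF formula within a factor $1+\varepsilon$. It runs in time polynomial in $|F|$ and $1/\varepsilon$ and succeeds with probability at least $3/4$.*

*Proof.* Take $k=\lceil3\log n/\eta\rceil$, so that two blocks have at most $\eta n/\log n$ variables for large $n$. One query detects an empty solution set. Otherwise, let $S$ be the solution set, $P$ the uniform distribution on it, and $p_u$ the probability that Algorithm 1 answers "yes". The first moment gives $p_u\le|S|2^{-uk}$. We claim that $p_u\ge8^{-k}$ whenever $uk\le\log|S|$.

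For $x\in S$ with blocks $x_1,\dots,x_k$, put $H_i(x)=-\log P(x_i\mid x_1,\dots,x_{i-1})$. These masses sum to $\log|S|$. Define
$$Z(x)=\sum_{J\subseteq[k]}P(x_J)\,2^{\sum_{i\in J}H_i(x)}.$$
The term for $J$ has expectation $\sum_{x\in S}P(x_J)\prod_{i\notin J}P(x_i\mid x_1,\dots,x_{i-1})$. Summing first over the blocks outside $J$ shows that this is at most 1. Thus $\mathbb E Z\le2^k$.

Fix a pattern that fits the masses of $x$, and condition on $x$ satisfying the XORs. Suppose $x'$ agrees with $x$ exactly on the blocks in $J$, and $j$ bins lie inside $J$. Then $x'$ survives with probability $2^{-u(k-j)}$. These $j$ bins receive all their mass from $J$, so $uj\le\sum_{i\in J}H_i(x)$. The number $Y$ of survivors therefore has conditional expectation at most $|S|2^{-uk}Z(x)$. Applying Jensen's inequality twice,
$$p_u=\sum_{x\in S}\Pr[x\text{ survives}]\;\mathbb E[1/Y\mid x\text{ survives}]\ge4^{-k}\,\mathbb E[1/Z]\ge8^{-k}.$$

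Estimate each $p_u$, for $0\le u\le n$, within $8^{-k}/4$. Take the largest $u$ whose estimate is at least $8^{-k}/2$. With high probability,
$$2^{-k}|S|\le2^{uk}\le4\cdot8^k|S|.$$
Since $8^k=n^{O(1/\eta)}$, the theorem of [21] completes the proof. ∎

Theorem 1 is a worst-case statement and is consistent with the success of short XORs on particular benchmarks. It does not cover solver calls on other formulas, or calls that add arbitrary clauses. Whether its bound survives the addition of arbitrary short clauses, and whether it holds for 3-CNF inputs, we leave open.

## Appendix: Remaining Proofs

*Proof of Lemma 1.* Suppose the claim fails for some $C$ and all large $m$. Consider the game in which one player picks a uniquely satisfiable $\varphi$ and an unsatisfiable $\psi$, both of size $m$. The other picks a test $B$, which is a circuit of size $m^C$ or its negation, and gains $B(\varphi)-B(\psi)$. The expected gain depends only on the two marginals of the first player's strategy. So the value of the game is at least $1/m$.

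By the minimax theorem, one distribution on tests has expected gain at least $1/m$ against every pair. There are $2^{O(m\log m)}$ circuits of size $m$. By Hoeffding's inequality, some polynomially long list of tests reproduces all their acceptance probabilities within $1/(3m)$. A threshold on this list separates the uniquely satisfiable circuits from the unsatisfiable ones.

The reduction of [2] maps unsatisfiable instances to unsatisfiable ones, and satisfiable instances to uniquely satisfiable ones with inverse-polynomial probability. Repeating it and fixing its coins gives NP ⊆ P/poly. ∎

*Proof of Lemma 2.* Let $x_0=1$ and $x_j=12j^2$ for $1\le j\le t$. Every polynomial $P$ of degree at most $t$ satisfies $P(0)=\sum_jL_jP(x_j)$, where $L_j=\prod_{i\ne j}x_i/(x_i-x_j)$. We have $L_0>0$ and $\sum_jL_j=1$. For $j\ge1$,
$$|L_j|=\frac1{12j^2-1}\cdot\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{11j^2}.$$
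The negative coefficients thus have total absolute value $\theta<0.3$.

Define two laws on $\{0,\dots,h\}$. The first puts mass $L_j/(1+\theta)$ on each $x_j$ with $L_j>0$. The second puts mass $1/(1+\theta)>3/4$ on 0, and mass $|L_j|/(1+\theta)$ on each $x_j$ with $L_j<0$. Their first $t$ moments agree.

Draw $X$ from either law and place $X$ zeros uniformly among $h$ positions. Given $X$, the probability of any pattern on $t$ positions is a polynomial in $X$ of degree at most $t$. So the two distributions on strings agree on every $t$ coordinates. They give the all-ones string probability 0 and more than $3/4$. Suitable mixtures of them are $\pi_0$ and $\pi_1$. ∎

*Proof of Lemma 3.* Let $E_j$ denote averaging over $y_j$, and put $G^\circ=\prod_j(1-E_j)G$. Expanding the product gives
$$|G^\circ|\le2^r,\qquad|G-G^\circ|\le2^r\delta_G,\qquad E_jG^\circ=0\ \text{ for all }j.$$
For independent mean-zero variables $X_i$, symmetrization and Khintchine's inequality give
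$$\mathbb E\Bigl|\sum_iX_i\Bigr|^p\le(2\sqrt p)^p\;\mathbb E\Bigl(\sum_iX_i^2\Bigr)^{p/2}.\tag{7}$$

For a prefix $\zeta\in\Sigma^j$, let $S_\zeta$ be the sum of $G^\circ(z,\tau(z))$ over all $z$ extending $\zeta$. Suppose $j<r$, and condition on all tables except $\tau_{j+1}$. For $\xi\in\Sigma$, the variable $S_{\zeta\xi}$ then depends only on $\tau_{j+1}(\xi)$ and has mean zero. Apply (7), remove the conditioning, and use the triangle inequality in $L^{p/2}$. This yields
$$\|S_\zeta\|_p\le2\sqrt{p|\Sigma|}\;\max_\xi\|S_{\zeta\xi}\|_p.$$
Iterating $r$ times and dividing by $|\Sigma|^r$,
$$\bigl\|\mathbb E_zG^\circ(z,\tau(z))\bigr\|_p\le(16p/|\Sigma|)^{r/2}.$$
By Markov's inequality, four times this bound is exceeded with probability at most $4^{-p}$. A union bound over $\mathcal G$ finishes the proof. ∎

*Proof of Lemma 4.* For uniform $\omega$, the core in mode $f$ is distributed as follows.

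1. The coins are uniform, and they determine the logical variables and switch values.
2. Each logical variable receives independent uniform shares, subject to their sum.
3. Each grid independently receives a uniform solution of (5).
4. All pairs $(\rho_v,\rho'_v)$ are uniform and independent of the wire values, and $\alpha_v=\mathrm{value}(v)+\rho_v\rho_v'$.

Let $O$ be the indicator that all groups in $I$ are open. By (1), it suffices to prove, for every linear form $L$ in the core variables, that
$$\Bigl|3^{-|I|}\,\mathbb E_{f=1}\bigl[O\,(-1)^L\bigr]-\mathbb E_{f=0}\bigl[O\,(-1)^L\bigr]\Bigr|\le4\cdot2^{-t}.\tag{8}$$

Let $U$ be the set of wires whose lead variables occur in $L$, and let $V$ be the sum of their values. By (2), averaging over step 4 replaces $(-1)^L$ by $\kappa(-1)^V$, where $\kappa\in\{0,\pm2^{-|U|}\}$ depends only on $L$. This proves (8) when $|U|>t$. Assume from now on that $|U|\le t$.

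Suppose that in some grid the edges in $U$ do not form a cut. Then some cycle contains an odd number of them. Flipping this cycle preserves (5) and $O$, and it flips $V$. Both expectations in (8) are then zero.

Otherwise, consider a grid containing edges of $U$. Call a row or column *damaged* if it contains such an edge. Each edge damages one line, and $t<d$, so some row and some column are undamaged. The undamaged lines form a connected subgraph that avoids $U$, and hence lie on one side of the cut. Every vertex on the other side has both its row and its column damaged. Sum (5) over that side. This expresses the grid's contribution to $V$ in terms of $e$ and of shares whose indices are those of damaged lines.

Do this in every grid, and include the share and switch wires that belong to $U$. We obtain an expression for $V$ that is the same in both modes. It involves the fixed seed, at most $t$ switch values, and shares with indices in a set $J$ of size at most $|U|<d$. The shares indexed by $J$ are independent uniform bits, whatever the logical values. Averaging over them turns $(-1)^V$ into a function $\Psi$ of at most $t$ switch values, with $|\Psi|\le1$ and with no dependence on the mode.

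Suppose first that the rows of the switch matrix were exactly independent with law $\pi_f$. Then $\Pr[O=1]$ would be $(3/4)^{|I|}$ in mode 1 and $(1/4)^{|I|}$ in mode 0. Given $O=1$, the rows in $I$ are all ones in both modes. The other rows are independent and agree on any $t$ coordinates by Lemma 2. So $\mathbb E[\Psi\mid O=1]$ would be the same in both modes, and the left side of (8) would vanish. The actual law is within distance $2^{-t}$ of this one, which changes each expectation by at most $2\cdot2^{-t}$. ∎

*Proof of Lemma 6.* Let $\bar H$ be the mean mass. Label a block *small* if its mass is at most $\bar H$, and *large* otherwise. While a large block remains, form a bin from the first small block and the first large block. Put all of the small block's mass in the bin, and top it up to $\bar H$ from the large block. Remove the small block. Relabel the large block as small if its remaining mass is at most $\bar H$.

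The mean remaining mass stays $\bar H$, so a small block exists whenever a large one does. When no large block remains, every remaining block has mass $\bar H$ and gets its own bin. The pattern is determined by the $k$ initial labels and at most $k$ relabeling decisions. Running through all $4^k$ bit strings and keeping those that produce a pattern gives $\mathcal P$. ∎
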